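# Root-$n$ jump detection with a masked predictor: designing a measurement error that need not be revealed

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a predictor is masked for confidentiality, the data holder chooses the distribution of the measurement error. We ask which distribution should be chosen if users need to locate a jump in the regression function, and whether it has to be revealed. The predictor is assumed to have a compactly supported density that is Lipschitz on the real line. The regression function is Lipschitz apart from one jump, and the response has bounded conditional fourth moments. We multiply any symmetric error density of bounded variation by a random two-level pattern that becomes finer with the sample size $n$. A jump detector that uses neither the pattern nor the original density is then root-$n$ consistent and asymptotically normal, although the error does not vanish. For binary responses, its variance can be brought arbitrarily close to the minimax bound, over large classes, for all noninteractive releases that are locally private for the predictor, including those with a published mechanism. Rapid oscillation is necessary. A private additive error whose density has total variation $o(n^{1/4})$ does not permit the root-$n$ rate, and a Laplace error permits no rate better than $n^{-2/7}$.

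## 1. Introduction

This paper is prompted by the data in Kang, Gong, Gao and Qiu (2015). They estimated the income at which a tax surcharge causes a jump in the take-up of private health insurance. Their incomes contained errors because the Australian Tax Office had perturbed them on purpose. The office said that positive and negative perturbations were equally likely, but it withheld their distribution. The jump detector of Kang et al. therefore treats this distribution as unknown. Its proved accuracy is of the order of its bandwidth, which must be at least of the order of the error's standard deviation. In particular, their theory gives consistency only if the masking vanishes.

Since this error was chosen, one can ask what should have been chosen. *Which noise should a tax office add so that a jump can still be located, and what is lost if its distribution stays unrevealed?*

The literature suggests that a good deal must be lost. Suppose the error distribution is known and its Fourier transform decays like $|t|^{-\beta}$, with $\beta>1/2$. The optimal rate for a jump in a piecewise Lipschitz function is then $n^{-2/(2\beta+3)}$. See Neumann (1997) for densities and Goldenshluger, Tsybakov and Zeevi (2006) for the white noise model. A bounded error density cannot have $\beta\le1/2$, so this rate is slower than $n^{-1/2}$. Duchi, Jordan and Wainwright (2018) noted that adding Laplace noise to the data is suboptimal for locally private density estimation. Butucea et al. (2020) remarked that other additive noises are not ruled out. Optimal private procedures have mostly used other kinds of release, which the analyst must know in order to decode them [cf. Rohde and Steinberger (2020), Steinberger (2024)]. Work on locally private change points, such as Berrett and Yu (2021) and Yadav et al. (2026), concerns changes over time, where the position of each record is observed.

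In this paper, we show that additive noise can be optimal and that its distribution need not be revealed. We imprint a fine symmetric "barcode" on the error density. Under the smoothness conditions of Section 3, the jump can then be estimated at rate $n^{-1/2}$, with a valid confidence interval, by someone who does not know the error density. Now let the response $Y$ be binary, and let the release be noninteractive and $\varepsilon$-locally private for the predictor. We show that the best asymptotic variance, in the minimax sense of Theorem 2, is
$$
\frac{\operatorname{Var}(Y)}{d^2f(s)^2\sinh^2(\varepsilon/2)}, \tag{1.1}
$$
where $s$ is the jump location, $d$ the jump size and $f$ the predictor density. The lower bound allows the analyst to know the mechanism. The procedure that approaches it does not use that knowledge.

Several ingredients come from earlier work. Making a blur invertible by a random pattern is the principle of coded apertures [Dicke (1968)] and coded exposure [Raskar, Agrawal and Tumblin (2006)]. Our two levels and their proportions are those of the subset selection mechanism for finite alphabets, where the factor $\sinh^{-2}(\varepsilon/2)$ also appears [Ye and Barg (2018, 2019)]. Park, Nam and Lee (2023) give versions of that mechanism based on block designs and difference sets. Delaigle and Hall (2016) exploited the fact that a symmetric error has a real Fourier transform. Localizing a jump and then finding a zero crossing follows Goldenshluger et al. (2006). To our knowledge, the barcoded error for a continuous predictor, the detector that works without knowing it, and the bound (1.1) are new.

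Section 2 describes the error and the detector, and Section 3 gives their properties. Section 4 compares them with other ways of masking. Section 5 contains some remarks, and all proofs are in the Supplement at the end.

## 2. Proposed methodology

The released file $\{(W_i,Y_i): i=1,\dots,n\}$ is produced as follows.

(i) The pairs $(X_i,Y_i)$ are i.i.d. with law $P$. The predictor has a density $f$ on $[0,1]$, and
$$
m(x)=E(Y\mid X=x)=m_0(x)+d\,1(x>s),
$$
where $m_0$ is continuous. We write $\mu=EY$ and $J=d\,f(s)$.

(ii) The data holder releases $W_i=X_i+U_i$. The $U_i$ are drawn independently of the data from a density $f_U$, called the *mask*.

A mask is *$\varepsilon$-private* if
$$
f_U(u)\le e^{\varepsilon}f_U(u')\qquad\text{whenever } |u-u'|\le1. \tag{2.1}
$$
This is local differential privacy for $X$. As in the tax file, $Y$ is released unchanged.

Start from an even density $f_0$ of bounded variation, called the *envelope*. The normal, Laplace and uniform densities all qualify. Fix $\lambda>0$, and draw once a *key* $\zeta=(\zeta_0,\zeta_1,\dots)$ of i.i.d. variables, independent of the data, with
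$$
1+\zeta_j=\begin{cases}(1+e^{\lambda})/2,&\text{with probability }1/(1+e^{\lambda}),\\ (1+e^{-\lambda})/2,&\text{otherwise.}\end{cases}
$$
The two levels have ratio $e^\lambda$. Also $E\zeta_j=0$ and $E\zeta_j^2=\kappa:=\sinh^2(\lambda/2)$. For an integer $N=N_n$, the *barcoded mask* is
$$
f_U(u)=\nu^{-1}f_0(u)\{1+\zeta_{\lfloor N|u|\rfloor}\}, \tag{2.2}
$$
where $\nu$ is the normalizing constant. For every key, $f_U$ is even and $e^{-\lambda}f_0\le f_U\le e^\lambda f_0$. If $f_0$ is $\varepsilon_0$-private, then $f_U$ is $(\varepsilon_0+\lambda)$-private. Thus privacy does not depend on the key remaining unknown.

The detector rests on the following observation. The function $g=(m-\mu)f$ has a jump of size $J$ at $s$. The data provide an estimate of $g*f_U$, whose derivative is $Jf_U(\cdot-s)$ plus a smoother term. So the jump prints a copy of the barcode, centered at $s$. The barcode reads the same in both directions, and its center can be found by matching observations on opposite sides of a candidate point.

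Let $K_a$ be the $N(0,a^2)$ density. Take bandwidths $b<h$, put $G=K_b-K_h$, and define
$$
D(x)=\frac1{n^2}\sum_{i,j=1}^n(Y_i-\bar Y)(Y_j-\bar Y)\,G(W_i+W_j-2x). \tag{2.3}
$$
Let $\tilde s$ maximize $D''$ on $[0,1]$. The proposed estimator is
$$
\hat s=\text{the zero of }D'\text{ in }[0,1]\text{ that is closest to }\tilde s. \tag{2.4}
$$
Ties go to the smallest value, and $\hat s=\tilde s$ if there is no zero. Its variance is estimated by $\hat V/n$, where
$$
\hat V=\frac{n^{-1}\sum_i\hat\psi_i^2}{D''(\hat s)^2},\qquad
\hat\psi_i=-\frac4n(Y_i-\bar Y)\sum_{j=1}^n(Y_j-\bar Y)\,G'(W_i+W_j-2\hat s). \tag{2.5}
$$
These formulas do not involve $f_0$, $\lambda$ or the key. The analyst only needs bandwidths that lie on either side of the bar width $1/N$.

## 3. Statistical properties

For $L\ge1$, let $\mathcal P(L)$ be the set of laws $P$ that satisfy the following conditions:

1. $f$ vanishes outside $[0,1]$ and is $L$-Lipschitz on $\mathbb R$;
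2. $m_0$ is $L$-Lipschitz and $|J|\ge1/L$;
3. $E(Y^4\mid X=x)\le L$ for all $x$.

Condition 3 covers the exponential families of Kang et al. (2015), for large $L$, when the canonical parameter stays in a compact subset of the interior of its natural range. Condition 1 is stronger than their condition on $f$, since the density must taper off at both ends. All probabilities below are taken over the data, the errors and the key. We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** *Fix $L$, $\lambda$ and an envelope $f_0$, and use the mask (2.2). Assume that*
$$
nh^4\to0,\qquad Nh\to\infty,\qquad Nb\to0,\qquad nb^3\to\infty. \tag{3.1}
$$
*With $U_0\sim f_0$ independent of $(X,Y)$, put*
$$
V=\frac{\Sigma}{\kappa J^2\|f_0\|_2^4},\qquad \Sigma=E\{(Y-\mu)^2f_0^2(X+U_0-s)\}.
$$
*Then $V$ is bounded away from zero and infinity on $\mathcal P(L)$, and the following hold uniformly over $P\in\mathcal P(L)$:*

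*(i) $\sqrt{n/V}\,(\hat s-s)\to N(0,1)$ in distribution;*

*(ii) $\hat V/V\to1$ in probability.*

It follows that $\hat s\pm\Phi^{-1}(1-\alpha/2)(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$, uniformly over the class. Bandwidths satisfying (3.1) exist whenever $n^{1/4}\ll N\ll n^{1/3}$. One choice is $h=n^{-0.27}$, $N=\lceil n^{0.29}\rceil$ and $b=n^{-0.31}$.

The envelope does not shrink with $n$, and $\lambda$ may be arbitrarily small. So even a normal error lies within an arbitrarily small likelihood ratio of errors that permit the root-$n$ rate.

## 4. Comparison to other ways of masking

In this section the response is binary, as in the insurance data. We write $\mathcal B(L)$ for the laws in $\mathcal P(L)$ with $Y\in\{0,1\}$. Section 4.1 compares our procedure with all noninteractive private releases, and Section 4.2 with conventional additive errors.

### 4.1. Comparison to arbitrary private releases

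A *noninteractive $\varepsilon$-private release* consists of a published random key, independent of the data, and records $(T_i,Y_i)$. Given the key and the data, the $T_i$ are independent, with laws $Q_i(\cdot\mid X_i,Y_i)$ on standard Borel spaces. These laws satisfy
$$
Q_i(A\mid x,y)\le e^\varepsilon Q_i(A\mid x',y)\qquad\text{for all }A,x,x',y.
$$
The $Q_i$ may depend on $n$, on $i$ and on the key, and the analyst knows them. Let $\tau^2=\tau^2(P)$ be the quantity (1.1). For an estimator $\check s$ and $z>0$, define
$$
R_n(z)=\sup_{P\in\mathcal B(L)}\ \max_{\pm}\ \Pr\{\pm\sqrt n(\check s-s)\ge z\tau\}.
$$

**Theorem 2.** *Fix $\varepsilon,z,\eta>0$.*

*(i) For all sufficiently large $L$, every sequence of noninteractive $\varepsilon$-private releases and estimators satisfies*
$$\liminf_n R_n(z)\ge\Phi(-z)-\eta.$$

*(ii) There are an envelope $f_0$ and a contrast $\lambda$ such that (2.2) is $\varepsilon$-private for every key and $V\le(1+\eta)\tau^2$ for every $P$ satisfying the model. Hence, under (3.1) and for every $L$, the estimator (2.4) satisfies*
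$$\limsup_n R_n(z)\le\Phi\big(-z/\sqrt{1+\eta}\big).$$

In this minimax sense, nothing is lost asymptotically by requiring the release to be additive or by withholding the error distribution. Part (ii) uses a wide, flat envelope. A plain Laplace envelope with privacy level $\varepsilon-\lambda$ already gives $V\le4\operatorname{Var}(Y)/(\kappa J^2)$.

### 4.2. Comparison to conventional additive errors

Let the mask be known to the analyst. It may depend on $n$ and on a published key. Let $\varpi_n(a)$ be a nonrandom upper bound for $\sup_{|y|\le a}\|f_U(\cdot+y)-f_U\|_1$.

**Theorem 3.** *Let $L\ge10$ and $0<\delta_n\to0$, and let the masks be $\varepsilon$-private for a fixed $\varepsilon$. Assume either that*

*(i) $n\delta_n^2\,\varpi_n(\sqrt{\delta_n})\to0$, or that*

*(ii) the mask is a fixed Laplace density and $n^{2/7}\delta_n\to0$.*

*Then every estimator $\check s$ satisfies*
$$\liminf_n\sup_{P\in\mathcal B(L)}\Pr(|\check s-s|\ge\delta_n)\ge1/2.$$

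Translation is continuous in $L^1$, so part (i) shows that no single private mask gives the root-$n$ rate uniformly over $\mathcal B(L)$. The dependence of (2.2) on $n$ is therefore unavoidable.

We also have $\|f_U(\cdot+y)-f_U\|_1\le|y|\operatorname{TV}(f_U)$, where TV denotes total variation. A fixed private mask of bounded variation, such as the staircase of Geng and Viswanath (2016), thus cannot beat $n^{-2/5}$. The exponents $2/5$ and $2/7$ agree with those of Neumann (1997) and Goldenshluger et al. (2006) for $\beta=1$ and $\beta=2$.

Finally, private masks with $\operatorname{TV}(f_U)=o(n^{1/4})$ cannot give the root-$n$ rate. The barcode has total variation $O(N)$, and Theorem 1 allows $N/n^{1/4}$ to diverge arbitrarily slowly. So the amount of oscillation that we require is essentially the least possible.

## 5. Concluding remarks

We have treated the measurement error in jump detection as something to be designed. Under the conditions of Theorem 1, a barcoded error permits root-$n$ inference on the jump location without disclosure of its distribution. For binary responses it approaches the minimax bound for noninteractive private releases.

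Several limitations remain. First, the results concern future releases and do not improve the analysis of the existing tax file. Second, they are asymptotic, and we report no numerical study. The range $n^{1/4}\ll N\ll n^{1/3}$ is narrow at moderate sample sizes. Third, we assume one jump and a tapering design density, and we do not estimate $d$. Fourth, the lower bounds are for binary responses and do not cover interactive releases or privately computed summaries of the whole file.

## Supplement: technical details

In S.1 and S.2, $P=P_n$ is an arbitrary sequence in $\mathcal P(L)$, which gives the stated uniformity. The positive constants $c,C$ depend only on $L$, $f_0$ and $\lambda$. We write $E_\zeta$ for expectation given the key. Put $\phi_q(t)=\int e^{itx}q(x)\,dx$, and abbreviate $\phi_U=\phi_{f_U}$ and $\phi_0=\phi_{f_0}$. Both are real and even, and $|\phi_0(t)|\le\min(1,C/|t|)$.

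The Fourier transform of $G$ is $\omega(t)=e^{-b^2t^2/2}-e^{-h^2t^2/2}$. It satisfies
$$
0\le\omega\le\min(1,h^2t^2),\qquad \int|t|^k\omega\le Cb^{-k-1}\quad(k=0,1,2),\qquad \int\omega\phi_0^2\le Ch. \tag{S.1}
$$

Put $Z=Y-\mu$ and $v(x)=E(Z^2\mid X=x)f(x)$. By conditions 1–3, $g$ and $v$ are bounded by $C$ and $s\in[c,1-c]$. In the sense of distributions, $g'=J\delta_s+r(\cdot-s)$, where $|r|\le C$ and $r$ vanishes outside $[-1,1]$. Therefore
$$
\phi_g(t)=\frac it\,e^{its}\{J+\phi_r(t)\}. \tag{S.2}
$$

Since $|J|\ge1/L$, we have $|g|\ge c$ on an interval of length $c$ adjacent to $s$. On that interval $v\ge g^2/f\ge c$. Moreover,
$$
\Sigma=\int v(x)k(x-s)\,dx,\qquad k(y)=\int f_0^2(y+u)f_0(u)\,du,
$$
and $k$ is bounded, continuous and positive at $0$. Hence $c\le\Sigma\le C$ and $c\le V\le C$.

### S.1. Properties of the barcode

Let $\xi(u)=f_0(u)\zeta_{\lfloor N|u|\rfloor}$, so that $f_U=(f_0+\xi)/\nu$. For every key, $|\xi|\le Cf_0$ and $1/2\le\nu\le C$. Let $B_j=\{u:\lfloor N|u|\rfloor=j\}$ and $p_j=\int_{B_j}f_0$. Then $\sum_jp_j^2\le C/N$. For a bounded nonrandom function $F$,
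$$
E\Big|\int F\xi\Big|^2\le\frac{C\|F\|_\infty^2}{N},\qquad
E\Big|\iint F(u+u')\xi(u)\xi(u')\,du\,du'\Big|^2\le\frac{C\|F\|_\infty^2}{N^2}. \tag{S.3}
$$
The first bound follows from independence of the $\zeta_j$. For the second, write the integral as $\sum_{j,k}\zeta_j\zeta_kF_{jk}$, where $|F_{jk}|\le\|F\|_\infty p_jp_k$. The diagonal part is at most $C\|F\|_\infty\sum p_j^2$. The rest has second moment at most $2\kappa^2\sum|F_{jk}|^2$.

In particular, $\nu=1+o_P(1)$ and $E\phi_\xi(t)^2\le C/N$. Write $\Lambda(y)=(1-|y|)_+$.

**Lemma.** *Assume (3.1), and let $q$ be nonrandom with $\|q\|_1+\|q\|_\infty\le C$. Then:*

*(a) $\int\omega\phi_U^2|\phi_q|=o_P(1)$;*

*(b) $\int t^{-1}\omega\phi_U^2\phi_q\,dt=O_P(h^2)$;*

*(c) $\|G*f_U-\xi\|_2=o_P(1)$;*

*(d) $\sup_{|y|\le2}\big|(G*f_U*f_U)(y)-\kappa\|f_0\|_2^2\,\Lambda(Ny)\big|=o_P(1)$;*

*(e) $E_\zeta\{Z\xi(W-s)\}=o_P(1)$ and $E_\zeta\{Z^2\xi^2(W-s)\}=\kappa\Sigma+o_P(1)$.*

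*Proof.* (a) We have $\phi_U^2\le8(\phi_0^2+\phi_\xi^2)$. By (S.1), (S.3) and Cauchy–Schwarz, the expectation of the integral is at most
$$
Ch+CN^{-1}\|\omega\|_2\|\phi_q\|_2\le Ch+C/(N\sqrt b).
$$
This tends to zero because eventually $N\ge n^{1/4}$ and $b\ge n^{-1/3}$.

(b) Let $F(y)=\int t^{-1}\omega\phi_qe^{ity}dt$. The integral equals $\iint F(u+u')f_U(u)f_U(u')\,du\,du'$. The function
$$
\Gamma(y)=\Phi(y/b)-\Phi(y/h)=\frac1{2\pi}\int\frac{\omega(t)}{it}e^{ity}dt
$$
has $\|\Gamma\|_1\le h$. Since $F(y)=2\pi i\int\Gamma(y+x)q(x)\,dx$, we get $\|F\|_\infty\le Ch$. Now expand $\nu f_U=f_0+\xi$ in both variables.

The term with $f_0$ twice is at most
$$
\int|t|^{-1}\omega\phi_0^2|\phi_q|\le Ch^2\int\min(|t|,|t|^{-1})|\phi_q|\le Ch^2.
$$
Each mixed term equals $\int F_1\xi$, where $F_1(y)=\int t^{-1}\omega\phi_0\phi_qe^{ity}dt$. We have
$$
\|F_1\|_\infty\le C\Big(\int\omega^2t^{-4}\Big)^{1/2}\le Ch^{3/2}.
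$$
By (S.3), the mixed terms are $O_P(h^{3/2}N^{-1/2})$, and the term with $\xi$ twice is $O_P(h/N)$. Both are $o_P(h^2)$, since $Nh\to\infty$.

(c) We have $\nu\,G*f_U=G*f_0-K_h*\xi+K_b*\xi$. By Plancherel, $\|G*f_0\|_2^2\le Ch$ and $E\|K_h*\xi\|_2^2\le C/(Nh)$.

Let $I_j=[j/N,(j+1)/N)$ for $j\in\mathbb Z$. The oscillations of $f_0$ on these intervals sum to at most $\operatorname{TV}(f_0)$. Hence $\sum_j\sup_{I_j}f_0\le N+\operatorname{TV}(f_0)$, and so $\operatorname{TV}(\xi)\le CN$. It follows that
$$
\|K_b*\xi-\xi\|_2^2\le2\|\xi\|_\infty\|K_b*\xi-\xi\|_1\le CNb\to0.
$$

(d) Write $\nu^2G*f_U*f_U=G*f_0*(f_0+2\xi)+G*\xi*\xi$. The first term is uniformly at most $C\|G*f_0\|_2\le C\sqrt h$. For the second,
$$
E(\xi*\xi)(y)=\kappa\int f_0(u)f_0(u-y)\,1\{\lfloor N|u|\rfloor=\lfloor N|y-u|\rfloor\}\,du.
$$
If $u$ and $y-u$ have the same sign, the indicator forces $|2u-y|\le1/N$. This part contributes $O(1/N)$.

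Otherwise, up to a null set, the indicator says that $u$ and $u-y$ lie in the same $I_j$. For each $j$, such $u$ form a set of measure $\Lambda(Ny)/N$. On this set, $f_0(u)f_0(u-y)$ differs from $N\int_{I_j}f_0^2$ by at most $C$ times the oscillation of $f_0$ on $I_j$. Summing over $j$ gives, uniformly in $y\in\mathbb R$,
$$
E(\xi*\xi)(y)=\kappa\|f_0\|_2^2\Lambda(Ny)+O(1/N).
$$
Further, $\|G\|_1\le2$ and $\|G*\Lambda(N\cdot)-\Lambda(N\cdot)\|_\infty\le Nb+1/(Nh)\to0$. So the mean of $G*\xi*\xi$ has the asserted form.

Changing one $\zeta_j$ changes $(G*\xi*\xi)(y)$ by at most $Cp_j$. By the bounded differences inequality [McDiarmid (1989)], a deviation from the mean larger than $\eta$ has probability at most $2e^{-cN\eta^2}$. The function and its mean are both $(C/b)$-Lipschitz. A union bound over a grid of mesh $b^2$ in $[-2,2]$ proves (d).

(e) The first quantity equals $\int f_U(u)\{\int g(x)\xi(x+u-s)\,dx\}\,du$. For each $u$, the inner integral has mean absolute value at most $CN^{-1/2}$, by (S.3). Since $f_U\le Cf_0$, the first claim follows.

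The second quantity equals $\nu^{-1}\int\xi^2(u)\{v*f_0+v*\xi\}(s+u)\,du$. The part with $v*\xi$ is $O_P(N^{-1/2})$, by (S.3) and $\xi^2\le Cf_0$. The other integral is
$$
\sum_j\zeta_j^2\int_{B_j}f_0^2(u)(v*f_0)(s+u)\,du,
$$
which has mean $\kappa\Sigma$ and variance at most $C/N$. ∎

### S.2. Proof of Theorem 1

Define
$$
S_n^0(t)=\frac1n\sum_jZ_je^{itW_j},\qquad S_n^1(t)=\frac1n\sum_je^{itW_j},\qquad S_n=S_n^0-\bar ZS_n^1,
$$
and let $S=E_\zeta S_n^0=\phi_g\phi_U$. Then
$$
D(x)=\frac1{2\pi}\int\omega S_n^2e^{-2itx}dt.
$$
Let $D_0$ be the same integral with $S$ in place of $S_n$. By (S.2),
$$
S^2=-t^{-2}e^{2its}\phi_U^2\,(J^2+\phi_q),\qquad q=2Jr+r*r. \tag{S.4}
$$
The Lemma applies to both $q$ and $r$.

We have $E_\zeta|S_n-S|^2\le C/n$. Both $|\phi_g|$ and $|\phi_f|$ are at most $C/|t|$. Thus each $T\in\{S,S_n,S_n^0,S_n^1\}$ satisfies $E_\zeta|T|^2\le C(\phi_U^2/t^2+1/n)$. Using $\int\phi_U^2\le C$ and $\omega/|t|\le h$, we obtain
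$$
\int\omega t^2|T|^2=O_P(1),\qquad \int\omega|t||T|^2=O_P\Big(h+\frac1{nb^2}\Big)=o_P(1). \tag{S.5}
$$

*Step 1: the second derivative.* By Cauchy–Schwarz, (S.1) and (S.5),
$$
\|D''-D_0''\|_\infty\le C\Big(\int\omega t^2|S_n-S|^2\Big)^{1/2}\Big(\int\omega t^2|S_n+S|^2\Big)^{1/2}=O_P\{(nb^3)^{-1/2}\}.
$$
By (S.4) and part (a) of the Lemma, uniformly in $x$,
$$
D_0''(x)=\frac2\pi\int\omega\phi_U^2(J^2+\phi_q)e^{2it(s-x)}dt=4J^2(G*f_U*f_U)(2s-2x)+o_P(1).
$$
Put $M=4\kappa J^2\|f_0\|_2^2$, which lies in $[c,C]$. Part (d) gives
$$
\sup_{x\in[0,1]}\big|D''(x)-M\Lambda(2N(x-s))\big|=o_P(1). \tag{S.6}
$$
In particular, $\tilde s-s=o_P(1/N)$.

*Step 2: the first derivative at $s$.* We have $|S_n^2-(S_n^0)^2|=|\bar Z||S_n^1||S_n+S_n^0|$. By Cauchy–Schwarz and the second bound in (S.5), replacing $S_n$ by $S_n^0$ changes $D'(s)$ by $o_P(n^{-1/2})$. Thus
$$
D'(s)=n^{-2}\sum_{i,j}H_{ij}+o_P(n^{-1/2}),\qquad H_{ij}=-2Z_iZ_jG'(W_i+W_j-2s).
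$$

Given the key, the pairs $(Z_i,W_i)$ are i.i.d. For $0\le k\le4$, the measure $E_\zeta\{|Z|^k1(W\in dw)\}$ has a density bounded by $C$. Therefore
$$
E_\zeta|H_{11}|\le C\|G'\|_1\le C/b,\qquad E_\zeta H_{12}^2\le C\|G'\|_2^2\le C/b^3.
$$
The diagonal terms contribute $O_P\{1/(nb)\}$. The degenerate part of the Hoeffding decomposition contributes $O_P(n^{-1}b^{-3/2})$. Both are $o_P(n^{-1/2})$.

The mean of the kernel is
$$
E_\zeta H_{12}=D_0'(s)=\frac i\pi\int t^{-1}\omega\phi_U^2(J^2+\phi_q)\,dt.
$$
The term with $J^2$ vanishes, since its integrand is odd. By part (b), the rest is $O_P(h^2)=o_P(n^{-1/2})$.

For the linear part, $E_\zeta(H_{12}\mid Z_1,W_1)=2Z_1A(W_1-s)$, where, by (S.2),
$$
A(y)=-E_\zeta\{ZG'(y+W-s)\}=\frac1{2\pi}\int\omega\phi_U(J+\phi_r)e^{ity}dt.
$$
Plancherel and part (a) give $\|A-J\,G*f_U\|_2=o_P(1)$. Part (c) then gives $\|A-J\xi\|_2=o_P(1)$, and so
$$
E_\zeta\big[Z^2\{(A-J\xi)(W-s)\}^2\big]=o_P(1). \tag{S.7}
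$$
Combining these facts,
$$
\sqrt n\,D'(s)=\frac{4J}{\sqrt n}\sum_i\big[Z_i\xi(W_i-s)-E_\zeta\{Z\xi(W-s)\}\big]+o_P(1).
$$
Given the key, the summands have bounded third moments. By part (e), their variance is $\kappa\Sigma+o_P(1)$. The Berry–Esseen theorem, applied conditionally, shows that
$$
\sqrt n\,D'(s)/(16J^2\kappa\Sigma)^{1/2}\to N(0,1)\quad\text{in distribution}. \tag{S.8}
$$

*Step 3: the zero crossing.* By (S.6), with probability tending to one, $D''\ge M/3$ on the interval $|x-s|\le1/(4N)$. Also $D'(s)=O_P(n^{-1/2})=o_P(1/N)$. With probability tending to one, $D'$ therefore has exactly one zero in this interval, at distance $O_P(n^{-1/2})$ from $s$. Since $\tilde s-s=o_P(1/N)$, this zero is $\hat s$ with probability tending to one.

The mean value theorem and (S.6) give
$$
\hat s-s=-D'(s)/\{M+o_P(1)\}.
$$
As $16J^2\kappa\Sigma/M^2=V$, assertion (i) follows from (S.8).

*Step 4: the variance estimator.* Put $A_n(y)=-n^{-1}\sum_j(Y_j-\bar Y)G'(y+W_j-s)$, and let $A_n^0$ be the same with $\mu$ in place of $\bar Y$. Then
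$$
\hat\psi_i=4(Y_i-\bar Y)A_n\{W_i-s-2(\hat s-s)\}.
$$
Fourier inversion, Cauchy–Schwarz and (S.5) give
$$
\|A_n\|_\infty=O_P(b^{-1/2}),\qquad\|A_n'\|_\infty=O_P(b^{-3/2}),\qquad\|A_n-A_n^0\|_\infty=O_P\{(nb)^{-1/2}\}.
$$
Hence, uniformly in $i$,
$$
|\hat\psi_i-4Z_iA_n^0(W_i-s)|\le(1+|Z_i|)\,O_P\{(nb^3)^{-1/2}\}.
$$

Separate the term $j=1$ in $A_n^0(W_1-s)$, and bound the variance of the others given $(Z_1,W_1)$. The density bounds of Step 2 yield
$$
E_\zeta\big[Z_1^2\{(A_n^0-A)(W_1-s)\}^2\big]\le C/(nb^3).
$$
Together with (S.7), this gives $n^{-1}\sum_i\{\hat\psi_i-4JZ_i\xi(W_i-s)\}^2=o_P(1)$. By part (e), condition 3 and Chebyshev's inequality,
$$
n^{-1}\sum_i\hat\psi_i^2=16J^2\kappa\Sigma+o_P(1).
$$
Finally, $D''(\hat s)=M+o_P(1)$ by (S.6). This proves (ii). ∎

### S.3. Proof of Theorem 2

*Part (ii).* Take $0<\varepsilon_0<\varepsilon$ and $\lambda=\varepsilon-\varepsilon_0$, and let $f_0(u)\propto\exp\{-\varepsilon_0(|u|-\ell)_+\}$ with $\ell\ge0$. This envelope is $\varepsilon_0$-private, so the mask is $\varepsilon$-private. Since $\Sigma\le\|f_0\|_\infty^2\operatorname{Var}(Y)$,
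$$
\frac V{\tau^2}\le\frac{\sinh^2(\varepsilon/2)}{\sinh^2(\lambda/2)}\Big(\frac{\|f_0\|_\infty}{\|f_0\|_2^2}\Big)^2
=\frac{\sinh^2(\varepsilon/2)}{\sinh^2(\lambda/2)}\Big(\frac{2\ell\varepsilon_0+2}{2\ell\varepsilon_0+1}\Big)^2.
$$
Choose $\varepsilon_0$ small and then $\ell$ large, and apply Theorem 1. The case $\ell=0$ gives the bound for the Laplace envelope stated after the theorem.

*Part (i).* Write $\kappa_\varepsilon=\sinh^2(\varepsilon/2)$ and fix $0<\gamma\le1/8$. Let $f$ be the trapezoidal density that equals $f_*=1/(1-\gamma)$ on $[\gamma,1-\gamma]$ and decreases linearly to zero at $0$ and $1$. For $u\in[\gamma,1-\gamma]$, put
$$
m_u(x)=\tfrac12+\gamma\{1(x>u)-\Pr(X>u)\}.
$$
These models belong to $\mathcal B(L)$ for $L\ge2/\gamma$. They all have $\operatorname{Var}(Y)=1/4$ and $J=\gamma f_*$.

Let $\delta=z\tau/\sqrt n$, so that $n(\gamma f_*\delta)^2\kappa_\varepsilon=z^2/4$. Take $n$ large enough that $\delta<\gamma$. For $a\in[2\gamma,1-2\gamma]$, we compare the jump locations $a-\delta$ and $a+\delta$.

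Fix the key, $i$ and $y$. Let $\rho(t,x)$ be a jointly measurable density of $Q_i(dt\mid x,y)$ with respect to $Q_i(dt\mid0,y)$, and put $\bar\rho(t)=\int\rho(t,x)f(x)\,dx$. For almost every $t$, the essential range of $\rho(t,\cdot)$ lies in an interval $[l,e^\varepsilon l]$ with $l>0$. A variable with values in $[l,l']$ and mean $\bar\rho$ has variance at most $(l'-\bar\rho)(\bar\rho-l)$ [Bhatia and Davis (2000)]. Maximizing over $l$ gives
$$
\int\{\rho(t,x)-\bar\rho(t)\}^2f(x)\,dx\le\max_l\,(e^\varepsilon l-\bar\rho)(\bar\rho-l)=\kappa_\varepsilon\bar\rho(t)^2. \tag{S.9}
$$

Write the densities of $(T_i,Y_i)$ under the locations $a\pm\delta$ as $(1\pm w_i)\pi_i$. Let $\rho_a(t)$ be the average of $\rho(t,\cdot)$ over $[a-\delta,a+\delta]$. We have
$$
m_{a-\delta}-m_{a+\delta}=\gamma\{1_{(a-\delta,a+\delta]}-2\delta f_*\}.
$$
It follows that
$$
\pi_i\ge(\tfrac12-\gamma)\bar\rho,\qquad|w_i|\pi_i=\gamma f_*\delta\,|\rho_a-\bar\rho|.
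$$
In particular, $|w_i|\le C'n^{-1/2}$, where $C'$ depends only on $\varepsilon$, $z$ and $\gamma$.

Let $I=\sum_i\int w_i^2\pi_i$, where the integral includes the sum over $y$. It depends on $a$ and on the key. By Jensen's inequality, $f_*\ge1$ and (S.9),
$$
\int_{2\gamma}^{1-2\gamma}(\rho_a-\bar\rho)^2\,da\le\int_\gamma^{1-\gamma}(\rho-\bar\rho)^2\,dx\le\kappa_\varepsilon\bar\rho^2.
$$
For each of the two values of $y$, $\bar\rho$ integrates to one. So, for every key, the average of $I$ over $a$ is at most
$$
\frac{2n(\gamma f_*\delta)^2\kappa_\varepsilon}{(\frac12-\gamma)(1-4\gamma)}=\frac{z^2}{(1-2\gamma)(1-4\gamma)}=:z_\gamma^2. \tag{S.10}
$$

The log likelihood ratio of the two hypotheses is $2\sum_iw_i+O(n^{-1/2})$. Under them, $\sum_iw_i$ has mean $\pm I$ and variance $I+O(n^{-1/2})$. We claim that every test has error probabilities summing to at least $2\Phi(-\sqrt I)-o(1)$, uniformly in $a$, the key and the release. Since $I\le C'^2$, it suffices to check this along sequences on which $I$ converges. If the limit is positive, it follows from the Lindeberg theorem and the Neyman–Pearson lemma. If the limit is zero, the total variation distance between the hypotheses tends to zero.

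Apply the claim to the test that selects $a+\delta$ when $\check s\ge a$. Its errors imply $\check s-s\ge\delta$ under one hypothesis and $\check s-s\le-\delta$ under the other. Averaged over the key, each has probability at most $R_n(z)$. Now average over $a$ as well. The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing, so (S.10) gives
$$
R_n(z)\ge\Phi(-z_\gamma)-o(1).
$$
For small $\gamma$, we have $\Phi(-z_\gamma)\ge\Phi(-z)-\eta$. ∎

### S.4. Proof of Theorem 3

Write $\delta=\delta_n$, and use the trapezoidal density $f$ with $\gamma=1/8$. Let $k_1$ be the uniform density on $[\frac12-\delta,\frac12+\delta]$. Let $k_2$ be the symmetric triangular density on $[\frac12-\sqrt\delta,\frac12+\sqrt\delta]$. The function $\delta k_2$ is $1$-Lipschitz and bounded by $\sqrt\delta$. For large $n$, the regression functions
$$
m^\pm(x)=\tfrac12+\tfrac18\{1(x>\tfrac12\pm\delta)\pm\delta k_2(x)\}
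$$
take values in $[1/4,3/4]$ and define models in $\mathcal B(10)$.

Fix the key, and put $f_W=f*f_U$. For each $y$, the two densities of $(W,Y)$ are at least $f_W/4$. They differ, up to sign, by
$$
\Delta=\tfrac14f_*\delta\,(k_1-k_2)*f_U.
$$
The chi-squared divergence between the laws of one record is therefore at most
$$
8\,\|\Delta/f_W\|_\infty\|\Delta\|_1. \tag{S.11}
$$

By (2.1), $f_U(w-x)\le e^\varepsilon f_W(w)$ for $x\in[0,1]$. This gives $\|\Delta/f_W\|_\infty=O(\delta)$. Each $k_j*f_U$ is within $\varpi_n(\sqrt\delta)$ of $f_U(\cdot-\frac12)$ in $L^1$. So (S.11) is $O\{\delta^2\varpi_n(\sqrt\delta)\}$, uniformly in the key.

For a Laplace mask, $\log f_U$ is Lipschitz, so $\|\Delta/f_W\|_\infty=O(\delta^{3/2})$. In addition, $f_U'$ has bounded variation, and $k_1,k_2$ are symmetric about $1/2$ with variances at most $\delta$. A second-order expansion in $L^1$ gives $\|\Delta\|_1=O(\delta^2)$. So (S.11) is $O(\delta^{7/2})$.

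Under either assumption, the divergence is $o(1/n)$. The total variation distance between the two laws of the released file thus tends to zero. The events $\{|\check s-(\frac12\pm\delta)|<\delta\}$ are disjoint, so one of them has probability at most $1/2+o(1)$ under its own model. ∎
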